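# A short proof of the Information Decomposition Theorem for vines

Claude

*Autonomous unpublished manuscript*

**Keywords:** vine, Cantor tree, copula, relative information, minimum information, rank correlation, partial correlation.

**Mathematics Subject Classification:** 62E10, 62H20, 62B10, 94A17.

## Abstract

Bedford and Cooke showed that the information of a joint distribution, relative to the product of its marginals, is a sum of conditional mutual informations indexed by a regular vine or, more generally, a Cantor tree. We prove this by one induction from the chain rule. The proof applies to every Cantor tree and every distribution on $\mathbb R^n$. It uses no densities, no finiteness assumption and no cancellation of terms.

We deduce their minimum information theorem for regular vines with continuous marginals: minimum information copulae on the edges give a minimum information joint distribution, provided each specified rank correlation is constant or a measurable function of one conditioning variable. The original statement has no such proviso. An example on four variables shows that it is false without one.

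## 1. Introduction

A vine describes a joint distribution through its marginals and a collection of conditional bivariate copulae. In uncertainty analysis the copulae are often known only through rank correlations, and one looks for the least informative distribution consistent with these. The main result of Bedford and Cooke [3] is that this distribution can be found one edge at a time. Its substance is their Information Decomposition Theorem, which writes the total information as a sum with one term for each edge.

In this paper we give a short proof of that theorem, for all the Cantor trees considered in [3]. The idea is to decompose the information of a set of variables $A$ *given a subset* $B$. If $A$ splits into $A'$ and $A''$, with $B\subseteq A'$, this quantity satisfies

$$K(A,B)=J_A+K(A',B)+K(A'',A'\cap A''),$$

where $J_A$ is the term belonging to $A$. On iterating, the second summand produces only sets contained in $A'$, and the third only sets not contained in $A'$. Thus no term is produced twice, and nothing has to be cancelled.

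The minimum information theorem needs a correction. Theorem 12 of [3] allows the conditional rank correlations to be arbitrary measurable functions of the conditioning variables, and in that generality it is false. We prove it when each of these functions depends on at most one variable. This includes all constant specifications and all specifications on three variables, and "one" cannot be replaced by "two". For arbitrary measurable functions we still obtain existence, the formula for the information, and minimality among realizations with the same distributions on the conditioning sets.

Section 2 lists the standard facts that we use. Section 3 proves the decomposition and the existence of distributions on a Cantor tree. Section 4 treats regular vines and minimum information. Section 5 deals with correlation specifications and contains the counterexample. No result of [3] is assumed. Our references to its numbering follow the version dated 21 August 2001.

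Vines originate with Joe [7] and Cooke [4]. The proof of the decomposition in [3] expands an inclusion–exclusion identity and matches the negative terms against repeated positive ones, using a separate combinatorial lemma (Lemma 11 there). The simpler proof in [2] first derives a product formula for the density, and concerns regular vines with densities. For regular vines one can also organize the terms by a sampling order [5], or by the theorem that the two maximal subvines intersect in a regular vine [11], [12, Lemma 2.9]. Our argument needs none of these results.

Several of our ingredients are known. The case $B=A'$ of the recursion is an integrated form of the familiar pair-copula recursion for conditional densities [7, 1]. The existence argument in Lemma 2 is that of [3], and Lemma 3 condenses Lemmas 4–6 and Theorem 8 of that paper. The minimum information copula is studied in [9]. What we add is the two-argument induction in Theorem 1 and the correction. Spanhel and Kurz [10] found a related failure of tree-by-tree minimization in a different problem, that of approximating a given copula by a simplified vine.

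## 2. Definitions and Preliminaries

Let $N=\{1,\dots,n\}$, and let $\mu$ be a Borel probability measure on $\mathbb R^n$, with coordinates $X_1,\dots,X_n$ and expectation $\mathbb E$. For $S\subseteq N$ we write $\mu_S$ for the law of $X_S$. Its conditional law given $X_D$ is $\mu_{S|D}$, with value $\mu_{S|d}$ at $X_D=d$. We put $\pi_S=\prod_{i\in S}\mu_i$ and $\pi=\pi_N$. Conditioning on the empty set has no effect.

**Definition 1 (relative information).** *For probability measures $\alpha,\beta$, put $I(\alpha|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$ if $\alpha\ll\beta$, and $I(\alpha|\beta)=\infty$ otherwise. The* information of $\mu$ *is $I(\mu|\pi)$.*

We use three textbook facts, valid on Polish spaces. See [6, Section 1.4 and Theorem C.3.1] and [8, Chapter 2].

- $I(\alpha|\beta)\ge0$, with equality only if $\alpha=\beta$. As a function of $\alpha$ it is weakly lower semicontinuous, convex, and strictly convex where finite.
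- Applying the same measurable map to $\alpha$ and $\beta$ does not increase $I(\alpha|\beta)$.
- *The chain rule.* Let $\alpha,\beta$ be laws of a pair $(Y,Z)$, with $Y$-marginals $\alpha_Y,\beta_Y$ and conditional laws $\alpha_y,\beta_y$ of $Z$. Then $y\mapsto I(\alpha_y|\beta_y)$ is measurable and, in $[0,\infty]$,
$$I(\alpha|\beta)=I(\alpha_Y|\beta_Y)+\int I(\alpha_y|\beta_y)\,d\alpha_Y(y).$$

**Definition 2 (copula).** *A* copula *is a probability measure $c$ on $[0,1]^2$ with uniform marginals. Its* rank correlation *is $12\int uv\,dc-3$. Its* information *is $I(c)=I(c|\lambda)$, where $\lambda$ is Lebesgue measure. A law $\gamma$ on $\mathbb R^2$ with marginal distribution functions $F,G$* has copula $c$ *if it is the image of $c$ under the quantile map $(u,v)\mapsto(F^{-1}(u),G^{-1}(v))$. A family of copulae $c_d$ is* regular *if $d\mapsto c_d(H)$ is measurable for each Borel set $H$.*

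The quantile map takes $\lambda$ to the product of the marginals $\gamma_1,\gamma_2$ of $\gamma$. Hence

$$I(\gamma|\gamma_1\times\gamma_2)\le I(c).\tag{2.1}$$

If $\gamma_1$ and $\gamma_2$ have no atoms, the map $(x,y)\mapsto(F(x),G(y))$ undoes the quantile map. In that case $c$ is unique and (2.1) is an equality.

## 3. Cantor trees and the Information Decomposition Theorem

**Definition 3 (Cantor tree).** *Let $\mathcal A$ be a family of non-empty subsets of $N$ with $N\in\mathcal A$. Call $A\in\mathcal A$* branching *if $\#A\ge2$. Suppose that each branching set $A$ is assigned two* children *$A',A''\in\mathcal A$, which are proper subsets of $A$ with union $A$. Write $B\le A$ if $B$ is empty or is reached from $A$ by passing to a child zero or more times. Then $\mathcal A$ is a* Cantor tree *if*

1. *$A\le N$ for every $A\in\mathcal A$;*
2. *for every branching $A$, the set $D_A=A'\cap A''$ satisfies $D_A\le A'$ and $D_A\le A''$.*

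**Remark:** In [3] the sets are labelled by binary words, and equal sets are required to split in the same way. Forgetting the labels gives a Cantor tree in the above sense. We do not need the further requirement of [3] that disjoint children be singletons.

For a branching set $A$, write $D=D_A$, $C'=A'-D$ and $C''=A''-D$. The term attached to $A$ is the conditional mutual information

$$J_A=J_A(\mu)=\mathbb E\,I(\mu_{C'\cup C''|D}\mid\mu_{C'|D}\times\mu_{C''|D}).$$

It is symmetric in the two children. For any $B\subseteq A\subseteq N$ put

$$K(A,B)=I(\mu_A\mid\mu_B\times\pi_{A-B}).$$

Thus $K(N,\emptyset)=I(\mu|\pi)$, while $K(A,A)=0$ and $K(\{i\},\emptyset)=0$.

**Lemma 1.** *If $A$ is branching and $B\subseteq A'$, then*

$$K(A,B)=J_A+K(A',B)+K(A'',D).\tag{3.1}$$

**Proof:** We apply the chain rule three times. Conditioning on $X_{A'}$ gives

$$K(A,B)=K(A',B)+\mathbb E\,I(\mu_{C''|A'}\mid\pi_{C''}).$$

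The case $B=A'$ shows that the last term is $K(A,A')=I(\mu_A\mid\mu_{A'}\times\pi_{C''})$.

Under $\mu_{A'}\times\pi_{C''}$, the vector $X_{A''}$ has law $\mu_D\times\pi_{C''}$, and the conditional law of $X_{C'}$ given $X_{A''}$ is $\mu_{C'|D}$. Conditioning on $X_{A''}$ therefore gives

$$K(A,A')=K(A'',D)+\mathbb E\,I(\mu_{C'|A''}\mid\mu_{C'|D}).$$

The last term is $J_A$, as we see by fixing $X_D$ in the definition of $J_A$ and conditioning on $X_{C''}$. □

**Theorem 1 (Information Decomposition Theorem; [3, Theorem 7]).** *For every Cantor tree on $N$ and every Borel probability measure $\mu$ on $\mathbb R^n$,*

$$I(\mu|\pi)=\sum_{A\text{ branching}}J_A(\mu).$$

*The two sides may be infinite.*

**Proof:** Let $S$ range over the branching sets. We claim that for $A\in\mathcal A$ and $B\le A$ there is a set $\mathcal L$ with $K(A,B)=\sum_{S\in\mathcal L}J_S$ and

$$\{S: S\le A,\ S\not\le B\}\ \subseteq\ \mathcal L\ \subseteq\ \{S: S\subseteq A,\ S\not\subseteq B\}.\tag{3.2}$$

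For $(A,B)=(N,\emptyset)$ both bounds consist of all the branching sets, so the claim proves the theorem.

We use induction on $\#A$. If $B=A$ or $\#A=1$, take $\mathcal L=\emptyset$. Otherwise we may name the children so that $B\le A'$. Let $\mathcal L'$ and $\mathcal L''$ be the sets supplied by induction for $(A',B)$ and $(A'',D)$, and put

$$\mathcal L=\{A\}\cup\mathcal L'\cup\mathcal L''.$$

Members of $\mathcal L'$ lie in $A'$. Members of $\mathcal L''$ lie in $A''$ but not in $D$, hence not in $A'$. The set $A$ lies in neither child. So the union is disjoint, and (3.1) gives $K(A,B)=\sum_{S\in\mathcal L}J_S$. Since $B\subseteq A'$, the right inclusion in (3.2) also follows.

For the left inclusion, let $S\le A$ with $S\not\le B$ and $S\ne A$. If $S\le A'$, then $S\in\mathcal L'$. If not, then $S\le A''$, and $S\not\le D$ because $D\le A'$. Hence $S\in\mathcal L''$. □

**Example 1.** Take the Cantor tree of [3, Example 3], which does not come from a regular vine. Its splittings are $12345=1234\cup345$, $1234=123\cup34$, $345=34\cup45$ and $123=12\cup23$, together with those of the pairs. Then

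$$K(12345,\emptyset)=J_{12345}+K(1234,\emptyset)+K(345,34).$$

The second summand expands to $J_{1234}+J_{123}+J_{12}+J_{23}+J_{34}$, and the third to $J_{345}+J_{45}$. Although $34$ lies below both children of $12345$, its term arises only once.

We turn to existence. A *gluing rule* at $A$ is a map $\Gamma_A$ which takes laws of $X_{A'}$ and $X_{A''}$ that agree on $X_{D_A}$, and returns a law of $X_A$ having both as marginals.

**Lemma 2.** *Given one-dimensional marginals and a gluing rule at each branching set, there is exactly one $\mu$ with these marginals such that $\mu_A=\Gamma_A(\mu_{A'},\mu_{A''})$ for every branching $A$.*

**Proof:** Define $\mu_A$ by this equation, by induction on $\#A$, maintaining the property that $\mu_B$ is a marginal of $\mu_A$ whenever $B\le A$. Since $D_A\le A'$ and $D_A\le A''$, the two given laws agree on $X_{D_A}$. So the rule applies, and the property passes to $A$. Take $\mu=\mu_N$. Every step was forced, which gives uniqueness. □

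When $C'=\{i\}$ and $C''=\{j\}$, a regular family of copulae $c_d$ defines a gluing rule. Draw $d$ from $\mu_D$, draw $(u,v)$ from $c_d$, and set

$$X_D=d,\qquad X_i=F_{i|d}^{-1}(u),\qquad X_j=F_{j|d}^{-1}(v),\tag{3.3}$$

where $F_{i|d}$ and $F_{j|d}$ are the conditional distribution functions under the two given laws. These maps are jointly measurable, since $F_{i|d}^{-1}(u)\le x$ exactly when $u\le F_{i|d}(x)$.

**Remark:** For larger $C'$ and $C''$, apply (3.3) to real measurable functions $Y'$ of $X_{A'}$ and $Y''$ of $X_{A''}$. Then draw $X_{C'}$ and $X_{C''}$ independently from their conditional laws given $(X_D,Y')$ and $(X_D,Y'')$. This gluing rule is the conditional coupling of [3], so Lemma 2 contains Theorem 6 of that paper.

## 4. Regular vines and minimum information

**Definition 4 (regular vine).** *A* regular vine *on $N$ is a sequence of connected trees $T_1,\dots,T_n$ in which $T_1$ has node set $N$ and the nodes of $T_{k+1}$ are the edges of $T_k$. Adjacent nodes of $T_{k+1}$ must, as edges of $T_k$, have a common end (the* proximity condition*). Put $A_i=\{i\}$ for $i\in N$, and $A_e=A_a\cup A_b$ for an edge $e=\{a,b\}$.*

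**Lemma 3.** *If $e$ is a node of $T_k$, then $\#A_e=k$, and $A_e$ determines $e$. The sets $A_e$ form a Cantor tree in which the children of $A_{\{a,b\}}$ are $A_a$ and $A_b$.*

**Proof:** Let $U$ be the node set of a connected subtree of $T_{k+1}$. By proximity, the members of $U$ are the edges of a connected subtree of $T_k$, whose node set we call $\partial U$. Hence $\#\partial U=\#U+1$. Moreover $\partial U$ determines $U$, as the set of all edges of $T_k$ with both ends in $\partial U$.

For a node $e$ of $T_k$ we have $A_e=\partial^{k-1}\{e\}$, which proves the first assertion. If $e$ is the single node of $T_n$, then $\partial^{n-k}\{e\}$ has $n-k+1$ elements, and so contains every node of $T_k$. This is condition 1 of Definition 3.

Finally, let $e=\{a,b\}$ be a node of $T_k$. Counting elements gives $\#(A_a\cap A_b)=k-2$, so the intersection is empty if $k=2$. If $k\ge3$, then $a$ and $b$ have a common end $x$. The set $A_x$ is a child of both $A_a$ and $A_b$, and has $k-2$ elements, so it equals the intersection. This is condition 2. □

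Each edge $e=\{a,b\}$ thus has a conditioning set $D_e=A_a\cap A_b$ and two conditioned variables $i_e,j_e$, which make up $A_e-D_e$. We write $J_e$ for $J_{A_e}$.

**Definition 5 (regular vine specification).** *A* specification *consists of a regular vine, continuous distribution functions $F_1,\dots,F_n$, and a set of copulae $\mathcal B_e(d)$ for each edge $e$ and each value $d$ of $X_{D_e}$. A distribution $\nu$* realizes *it if $\nu$ has marginals $F_i$ and, for each $e$ and $\nu_{D_e}$-almost every $d$, the law $\nu_{i_ej_e|d}$ has a copula in $\mathcal B_e(d)$.*

All realizations have the same product of marginals $\pi$.

**Theorem 2.** *Given a specification, suppose that for each edge $e$ there is a regular family $c_{e,d}\in\mathcal B_e(d)$ such that $c_{e,d}$ has least information in $\mathcal B_e(d)$. Let $\mu$ be built from these copulae by (3.3) and Lemma 2. Put*

$$m_e(d)=I(c_{e,d}),\qquad M(\nu)=\sum_e\int m_e\,d\nu_{D_e}.$$

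1. *The distribution $\mu$ is a realization, and $I(\mu|\pi)=M(\mu)$. Every realization $\nu$ has $I(\nu|\pi)\ge M(\nu)$.*
2. *Among the realizations with $M(\nu)\ge M(\mu)$, the distribution $\mu$ has minimum information. If each $m_e$ depends on at most one coordinate of $d$, this class contains all realizations.*
3. *If each $c_{e,d}$ is the only minimizer in $\mathcal B_e(d)$ and $I(\mu|\pi)<\infty$, then $\mu$ is the only minimizer in that class.*

**Proof:** By construction $\mu$ is a realization. By (2.1) we have $J_e(\mu)\le\int m_e\,d\mu_{D_e}$, so Theorem 1 gives $I(\mu|\pi)\le M(\mu)$.

In proving $I(\nu|\pi)\ge M(\nu)$ we may assume that $I(\nu|\pi)<\infty$. Then $\nu\ll\pi$. For almost every $d$, the laws $\nu_{i_e|d}$ and $\nu_{j_e|d}$ are therefore absolutely continuous with respect to $\mu_{i_e}$ and $\mu_{j_e}$, and so have no atoms. The conditional copula $c^\nu_{e,d}$ is thus unique, and (2.1) is an equality. Hence

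$$J_e(\nu)=\int I(c^\nu_{e,d})\,d\nu_{D_e}(d)\ \ge\ \int m_e\,d\nu_{D_e}.\tag{4.1}$$

Theorem 1 gives $I(\nu|\pi)\ge M(\nu)$. Taking $\nu=\mu$ completes part 1.

The first assertion of part 2 is now immediate. If each $m_e$ depends on at most one coordinate, then $M(\nu)$ is determined by the $F_i$, which gives the second.

For part 3, any minimizer $\nu$ in the class has $I(\nu|\pi)=M(\nu)<\infty$. Thus (4.1) is an equality for every $e$, and $c^\nu_{e,d}=c_{e,d}$ almost everywhere. So $\nu$ obeys the same gluing rules as $\mu$, and $\nu=\mu$ by Lemma 2. □

**Remark:** The same comparison works on any Cantor tree with fixed marginals. Suppose that, for each $A$, a non-negative measurable function $m_A(d)$ of at most one coordinate of $d$ is a lower bound for the mutual information of $X_{C'}$ and $X_{C''}$ given $X_D=d$, under every realization. By Theorem 1, a realization attaining all these bounds has minimum information. This is the corresponding form of [3, Corollary 2].

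## 5. Rank and partial correlation specifications

### 5.1. Rank correlation specifications

In a *rank correlation specification*, each edge carries a Borel function $r_e(d)$ with values in $[-1,1]$, and $\mathcal B_e(d)$ consists of all copulae with rank correlation $r_e(d)$. The next lemma supplies the copulae needed for Theorem 2. The facts are essentially those of [9], and we include a proof for completeness.

**Lemma 4.** *For each $r\in[-1,1]$ there is exactly one copula $c_r$ of least information among those with rank correlation $r$. The family $c_r$ is regular, and $m(r)=I(c_r)$ is finite and continuous on $(-1,1)$.*

**Proof:** The copulae form a weakly compact convex set, on which rank correlation is continuous and affine. For $r=\pm1$ there is just one copula, carried by a diagonal of the square.

The uniform law on $k$ diagonal squares of side $1/k$ has information $\log k$ and rank correlation $1-k^{-2}$. Mixing it with its mirror image gives copulae of finite information for every $|r|<1$. Lower semicontinuity and strict convexity now give a unique minimizer. The function $m$ is convex and finite on $(-1,1)$, hence continuous there.

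Let $r_k\to r$. Any weak limit point of $c_{r_k}$ has rank correlation $r$ and, if $|r|<1$, information at most $\lim m(r_k)=m(r)$. It therefore equals $c_r$. So $r\mapsto c_r$ is weakly continuous, and the family is regular. □

**Theorem 3.** *Given a rank correlation specification on a regular vine with continuous marginals, let $\mu$ be built from the copulae $c_{r_e(d)}$. Then $\mu$ realizes the specification, and*

$$I(\mu|\pi)=\sum_e\mathbb E\,m\big(r_e(X_{D_e})\big).$$

1. *If each $r_e$ depends on at most one conditioning variable, then $\mu$ has minimum information among all realizations.*
2. *For arbitrary Borel $r_e$, it has minimum information among the realizations $\nu$ with $\nu_{D_e}=\mu_{D_e}$ for all $e$.*

*In both cases the minimizer is unique if $I(\mu|\pi)<\infty$, as happens when every $\sup_d|r_e(d)|<1$.*

**Proof:** Apply Theorem 2 and Lemma 4, with $m_e(d)=m(r_e(d))$. In both cases all the competitors have $M(\nu)=M(\mu)$. □

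Theorem 12 of [3] asserts the conclusion of part 1 for all measurable $r_e$. The difficulty is that the $e$-th term of the sum is an average over the law of $X_{D_e}$, and this law depends on the copulae in earlier trees. It can pay to use a more informative copula there, so as to move mass away from the values of $d$ at which $r_e(d)$ is costly.

**Example 2.** Take four uniform marginals and the vine with edges $12$, $23$, $34$, $13|2$, $24|3$ and $14|23$. Let $s(t)=1$ on $[\frac14,\frac34]$ and $s(t)=-1$ elsewhere in $[0,1]$, and put $h(u,v)=s(u)s(v)$. Specify rank correlation $0$ on every edge but the last, and put

$$r_{14|23}(x_2,x_3)=\begin{cases}1/2&\text{if }h(x_2,x_3)=-1,\\ 0&\text{otherwise.}\end{cases}$$

Write $a=m(1/2)$, so that $0<a<\infty$. Since $c_0=\lambda$, the variables $X_2$ and $X_3$ are independent under $\mu$. Theorem 3 gives $I(\mu|\pi)=a/2$.

Now choose $0<\varepsilon<\min(1,a/2)$. Build $\nu$ from the same copulae, except that edge $23$ receives the density $1+\varepsilon h$. Because $\int_0^1s(t)\,dt=\int_0^1t\,s(t)\,dt=0$, this is a copula with rank correlation $0$. Hence $\nu$ realizes the same specification.

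The new copula gives mass $(1-\varepsilon)/2$ to $\{h=-1\}$. Since $\log x\le x-1$, its information is at most $\int(1+\varepsilon h)\varepsilon h\,d\lambda=\varepsilon^2$. Applying Theorem 2(1), with each $\mathcal B_e(d)$ reduced to the one copula used for $\nu$, we obtain

$$I(\nu|\pi)\le\varepsilon^2+\frac{(1-\varepsilon)a}{2}<\frac a2=I(\mu|\pi).$$

So $\mu$ does not have minimum information. The same example shows that Theorem 5 and Corollary 2 of [3] need a restriction on how the constraints vary with $d$.

### 5.2. Partial correlation specifications

Lemmas 2 and 3 also give the parameterization of normal distributions in [3, Theorem 10 and Corollary 4], which extends that of Joe [7].

**Proposition 1.** *Assign a number $\rho_e\in(-1,1)$ to each edge of a regular vine. There is exactly one non-degenerate joint normal distribution with standard normal marginals in which $X_{i_e}$ and $X_{j_e}$ have partial correlation $\rho_e$ given $X_{D_e}$, for every $e$.*

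**Proof:** Use the normal copula with correlation $\rho_e$ at each edge $e$. Suppose inductively that the laws on the two children of $A_e$ are non-degenerate normal. Given $X_D$, each conditioned variable is then normal, with mean linear in $X_D$ and constant positive variance. So (3.3) reads

$$X_i=\ell_i(X_D)+\sigma_iZ_1,\qquad X_j=\ell_j(X_D)+\sigma_jZ_2,$$

where $\ell_i,\ell_j$ are linear, $\sigma_i,\sigma_j>0$, and $(Z_1,Z_2)$ is a standard normal pair with correlation $\rho_e$, independent of $X_D$. Thus the law on $A_e$ is non-degenerate normal, with the required partial correlation.

Conversely, any distribution as in the statement has these conditional copulae, and so is unique by Lemma 2. □

## 6. Conclusions

The Information Decomposition Theorem follows from the chain rule and one induction, for any distribution and any Cantor tree. For regular vines with continuous marginals it justifies choosing minimum information copulae edge by edge when the rank correlations are constant, or each varies measurably with a single conditioning variable. When a rank correlation varies with two conditioning variables the decomposition still holds, but its terms cannot in general be minimized separately.
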